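# Collapse without Divergence in Data-Consistent Ensemble Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** The data-consistent ensemble filter QPCA-EnDCF has been observed to keep its spread without inflation, although every analysis deletes $\kappa$ directions of the ensemble. We determine what happens to a narrow ensemble when this deletion competes with the regeneration of rank by a nonlinear model. For every smooth, locally invertible model that is observable over one window, a spread that falls below a noise-independent threshold collapses doubly exponentially. This holds at every ensemble size, truncation rank, and multiplicative inflation factor. For $\kappa=1$, $3\le N\le n+1$ members, and a generic model in dimension $n$, we prove the exact law: the spread is squared every $N-2$ cycles. The collapse need not cause filter divergence, because model curvature keeps supplying new directions to a scale-invariant gain. Under full observation, $n+1$ members locally track a generic model at the noise level, with no inflation or hyperbolicity. For a frequently observed forced–dissipative ring model, three suitably initialized members suffice, without localization and however many directions are unstable.

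## 1. Introduction

### 1.1. Ensemble Spread under Repeated Assimilation

An ensemble filter uses the spread of its members both to report uncertainty and to decide how strongly to correct the forecast. When the spread of a Kalman-type filter collapses, its gain vanishes and unstable errors grow unchecked. Ensemble collapse and filter divergence are therefore usually treated as a single failure.

Spence, Butler, and Dawson [1] introduced the Quantity-of-Interest Principal Component Analysis Ensemble Data-Consistent Filter (QPCA-EnDCF). It removes the forecast–observation mismatch along $\kappa$ leading empirical directions. In their Lorenz–96 experiments, with ten members and $\kappa=1$, the uninflated filter sustains a spread–skill ratio of $0.817$, while four conventional filters become severely underdispersed. Its root-mean-square error, $3.76$, is close to the climatological value $3.64$. The theory in [1] concerns one window of a tangent-linear model.

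Each analysis, however, annihilates $\kappa$ directions of the ensemble. Under an observable linear model, all members coincide after finitely many cycles and the filter stops responding to data. Any surviving spread must have been created by nonlinearity. We ask whether nonlinearity can sustain a small spread and, if it cannot, whether the filter can still follow the truth.

### 1.2. Rank Loss, Filter Accuracy, and an Observer Perspective

Kepert [2] showed that a rank-deficient observation-error covariance can reduce the rank of an analysis ensemble, even to the point of total collapse. The rank loss studied here is of the same kind. For nonsingular observation errors, the familiar collapse rates are algebraic in ensemble Kalman inversion [3] and exponential along stable Lyapunov directions [4].

Long-time accuracy theorems for nonlinear models generally keep the covariance from collapsing. Under full observation, they use additive inflation [5], multiplicative inflation [6], or model noise [7]. Sanz-Alonso and Waniorek [8] treat partial observations with additive inflation and at least six members per observed component. González-Tokman and Hunt [9] treat hyperbolic systems with an ensemble that resolves the unstable subspace. Recent time-uniform results for linear dynamics include [10, 11]. Without localization or additive inflation, linear theory and experiments indicate that $N-1$ must be at least the number of unstable directions [4, 12].

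Three ideas from outside ensemble filtering enter our analysis.

- A method that terminates finitely on linear problems tends to converge quadratically over several steps on nonlinear ones, as in Gay's study of Broyden's method [13]. Our upper bound follows this pattern.
- Multipoint secant methods need their points to stay in general position, a property that is usually assumed or enforced [14]. Our lower bound requires a similar property, which we prove for the unmodified filter.
- Deadbeat and Newton observers are designed to annihilate the linearized error in finitely many steps [15, 16]. We show that QPCA-EnDCF acquires this property by collapsing.

### 1.3. Main Contributions

Theorem 3.1 shows that small spread collapses doubly exponentially for every data sequence. Consequently, the filter cannot remain both calibrated and accurate at the noise level when the noise is small.

Theorem 3.3 gives matching upper and lower bounds, over an unlimited number of cycles, for every nonzero singular value of a small ensemble. It holds for a generic model and almost every initial ensemble shape. The main difficulty is that regeneration depends on third moments of the ensemble, which could themselves degenerate as quickly as the spread. We control them through a single polynomial in the ensemble Gram matrix.

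Theorems 4.2 and 4.3 establish tracking at the noise level while the covariance tends to zero. The second uses three members and allows arbitrarily many unstable directions, so the usual ensemble-size requirement does not apply to this filter. Both conclusions fail for unstable linear models and cannot be obtained from tangent-linear theory.

### 1.4. Outline

Section 2 formulates the cycled filter and the assumptions. Section 3 states the collapse results, Section 4 states the accuracy results and their scope, and Section 5 concludes. The appendices contain the proofs.

## 2. Cycled Filtering Framework

### 2.1. Window Maps and Observations

Let $\mathcal M:\mathbb R^n\to\mathbb R^n$ be the model over one observation interval, and let $H\in\mathbb R^{m\times n}$ be the observation operator. For windows of length $L$, put $d=mL$ and
$$f=\mathcal M^L,\qquad g(x)=\bigl(H\mathcal M(x),\dots,H\mathcal M^L(x)\bigr)\in\mathbb R^d .$$
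The endpoint truth and the stacked data satisfy
$$x_w^\dagger=f(x_{w-1}^\dagger),\qquad z_w=g(x_{w-1}^\dagger)+\eta_w .$$
As in the experiments of [1], the filter uses the observation covariance $\sigma_{\rm obs}^2I$. The truth and the initial ensemble are deterministic. We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|$ for the operator norm, and $s_1(Y)\ge s_2(Y)\ge\cdots$ for singular values, padded with zeros.

### 2.2. Ensemble-Space Form of the Update

Let $X_w\in\mathbb R^{n\times N}$ be the analysis ensemble. Its mean is $\bar x_w$, its error is $e_w=\bar x_w-x_w^\dagger$, and its anomaly matrix is $A_w=X_wJ_N$, where $J_N=I-N^{-1}\mathbf 1\mathbf 1^\top$. We regard anomaly matrices as linear maps on $\mathcal V=\mathbf 1^\perp\subset\mathbb R^N$. With a fixed inflation factor $\lambda\ge1$, and with $f$ and $g$ acting on columns, set
$$F_w=\lambda f(X_{w-1})J_N,\qquad Z_w=g(X_{w-1})J_N .$$
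Let $\bar f_w$ and $\bar g_w$ be the column means of $f(X_{w-1})$ and $g(X_{w-1})$. Let $q_{w,1},\dots,q_{w,N-1}\in\mathcal V$ be ordered right singular vectors of $Z_w$, with left singular vectors $v_{w,i}$.

The empirical gain of [1] equals $F_wZ_w^\dagger$, where $Z_w^\dagger$ is the pseudoinverse. The retained mismatch directions are $v_{w,1},\dots,v_{w,\kappa}$, and the whitening factor cancels. The update is therefore
$$A_w=F_w(I-P_w),\qquad \bar x_w=\bar f_w+G_w(z_w-\bar g_w),\tag{1}$$
where
$$P_w=\sum_i q_{w,i}q_{w,i}^\top,\qquad G_w=\sum_i\frac{F_wq_{w,i}v_{w,i}^\top}{s_i(Z_w)},$$
and the sums run over $i\le\kappa$ with $s_i(Z_w)>0$. The gain $G_w$ is unchanged when $F_w$ and $Z_w$ are scaled together. The current observation translates the ensemble but does not affect $A_w$.

### 2.3. Regularity and Nondegeneracy Assumptions

Fix a closed ball $\mathcal K\subset\mathbb R^n$. Let $\tau\le\infty$ be the first index $w$ for which $\bar x_w\notin\mathcal K$.

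**Assumption 1 (Smoothness and observability).** The model is smooth, and $Df(x)$ and $Dg(x)$ are injective for all $x\in\mathcal K$.

**Assumption 2 (Observation errors).** The errors $\eta_w$ are independent. There is a constant $\Lambda$ such that $u^\top\eta_w$ has a density bounded by $\Lambda$ for every $w$ and every unit vector $u$.

Gaussian errors and errors uniform on a ball satisfy Assumption 2. Lower bounds on the spread also require a condition that excludes linear models. Let $\mathcal Y=\mathbb R^n\oplus\mathrm{Sym}(n)$, where $\mathrm{Sym}(n)$ denotes the symmetric matrices. For a smooth map $\phi$, collect its first two derivatives in the linear map
$$\mathsf j_\phi(x):(a,S)\mapsto D\phi(x)a+\tfrac12\sum_{i,j}S_{ij}\,\partial_i\partial_j\phi(x),\qquad (a,S)\in\mathcal Y .$$

**Assumption 3 (Nondegenerate derivatives).** Let $\phi\in\{f,g\}$, let $x\in\mathcal K$, and let $u$ be a unit vector. For no nonzero polynomial $\pi$ of degree at most $6N^3$ does $t\mapsto\pi(\mathsf j_\phi(x+tu))$ vanish to infinite order at $t=0$.

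**Proposition 2.1 (Genericity).** *Suppose that $H$ has full row rank. Among the models satisfying Assumption 1, those satisfying Assumption 3 form an open and dense set in the topology of smooth convergence on compact sets.*

## 3. Doubly Exponential Ensemble Collapse

### 3.1. Collapse at Every Ensemble Size and Truncation Rank

**Theorem 3.1 (Collapse of small spread).** *Let Assumption 1 hold, and put $\nu=\lceil\min(n,N-1)/\kappa\rceil$. There are $\varepsilon_0,C>0$, depending only on $f,g,\mathcal K,N,\kappa,\lambda$, such that, for every data sequence, $\|A_w\|\le\varepsilon_0$ implies*
$$\|A_{w+t}\|\le C\,2^{-2^{\lfloor t/\nu\rfloor}}\qquad\text{for }w\le w+t\le\tau .$$
*If $\kappa=1$ and $N\ge3$, the statement also holds with $\nu=N-2$.*

Increasing the inflation factor can shrink this basin of collapse but cannot remove it. As in [1], define the spread and the spread–skill ratio by
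$$\sigma_w=\frac{|A_w|}{\sqrt{n(N-1)}},\qquad \gamma_w=\frac{\sigma_w}{\mathrm{RMSE}_w},\qquad \mathrm{RMSE}_w=\frac{|e_w|}{\sqrt n},$$
with $\gamma_w=0$ when $A_w=0$.

**Corollary 3.2 (Calibration excludes noise-level accuracy).** *Under Assumptions 1 and 2, there is $\sigma_*>0$, independent of the law of the observation errors, with the following property. Almost surely on $\{\tau=\infty\}$, either $\sigma_w\ge\sigma_*$ for all $w$, or $\gamma_w\to0$.*

A run that stays in $\mathcal K$ with $\gamma_w\in[1/2,2]$ therefore has $\mathrm{RMSE}_w\ge\sigma_*/2$, however precise the observations are. This agrees qualitatively with the combination of good calibration and large error reported in [1].

### 3.2. Exact Collapse Law at Small Ensemble Size

Define
$$\alpha_0=1,\qquad \alpha_w=2^{\lfloor (w-1)/(N-2)\rfloor}\quad(w\ge1).$$

**Theorem 3.3 (Exact collapse law).** *Let $\kappa=1$ and $3\le N\le n+1$, let Assumptions 1–3 hold, and fix $\bar x_0\in\mathcal K$. For every anomaly matrix $A$ outside a proper algebraic set and every $\beta>0$, there is a constant $C_\beta$ with the following property. For each sufficiently small $\varepsilon>0$, the filter started from $X_0=\bar x_0\mathbf 1^\top+\varepsilon A$ satisfies, with probability at least $1-\beta$,*
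$$(\varepsilon/C_\beta)^{\alpha_{w+i-1}}\le s_i(A_w)\le(C_\beta\varepsilon)^{\alpha_{w+i-1}}\tag{2}$$
*simultaneously for all $1\le i\le N-2$ and all $1\le w\le\tau$.*

The singular values form a queue. Each analysis removes the largest, and the next forecast appends one that is roughly the square of the largest survivor. The analysis rank stays equal to $N-2$, and the spread passes through the scales $\varepsilon,\varepsilon^2,\varepsilon^4,\dots$, remaining at each for $N-2$ cycles. With ten members, it is squared every eight cycles. The exponents do not depend on the Lyapunov spectrum, the window length, the noise level, or the inflation factor.

## 4. Accuracy of the Collapsed Filter

In this section $\kappa=L=\lambda=1$ and $H$ is invertible. The true trajectory is any trajectory whose unit neighborhood lies in $\mathcal K$.

**Definition 4.1 (Tracking).** A run *tracks with constants $(\rho,C_0)$* if, for every $w$ with $\max(|e_0|,|\eta_1|,\dots,|\eta_w|)\le\rho$, we have $w<\tau$ and
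$$|e_w|\le C_0\Bigl(2^{-w}\bigl(|e_0|+\|A_0\|\bigr)+\sum_{j=1}^w2^{j-w}|\eta_j|\Bigr).\tag{3}$$

If $|e_0|\le\rho$ and all observation errors are bounded by $\sigma\le\rho$, then (3) gives $\limsup_w|e_w|\le2C_0\sigma$. For small Gaussian errors, (3) holds until the first error larger than $\rho$, which has expected time at least $\exp(c/\sigma_{\rm obs}^2)$.

### 4.1. Generic Models with $n+1$ Members

**Theorem 4.2 (Tracking without inflation).** *In the setting of Theorem 3.3, let $N=n+1$. There are $\rho,C_0>0$, depending only on $\mathcal M,H,\mathcal K$, such that for all sufficiently small $\varepsilon$ every run satisfying (2) tracks with constants $(\rho,C_0)$.*

Thus collapse and tracking occur together with probability at least $1-\beta$. The model may expand strongly in every direction, although only one direction is corrected per cycle. The proof shows that the linearized error propagator over any $2n-2$ consecutive cycles tends to zero doubly exponentially. In this sense the filter becomes a deadbeat observer.

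### 4.2. A Forced–Dissipative Ring with Three Members

Let $n\ge4$, and consider
$$\dot x=Q(x)+\mathcal Ax+\varphi,\qquad Q(x)_i=x_ix_{i+1}-x_{i-1}^2,\qquad i\in\mathbb Z/n\mathbb Z,\tag{4}$$
with an arbitrary matrix $\mathcal A$ and forcing vector $\varphi$. The quadratic term is a periodic, equal-coefficient version of the Desnyansky–Novikov shell interaction [17]. Like the Lorenz–96 nonlinearity, it conserves energy: $x^\top Q(x)=0$.

**Theorem 4.3 (Three members suffice).** *Let $\mathcal M$ be the time-$h$ flow of (4), let $H=I$, and let $N=3$. There are $h_0,\rho,C_0>0$ such that, for each $0<h\le h_0$, there is a nonempty open set of initial anomaly matrices from which every run tracks with constants $(\rho,C_0)$.*

This statement is deterministic and does not use Assumptions 2 and 3. For example, take the Lorenz–96 damping and forcing $\mathcal A=-I$ and $\varphi=8\cdot\mathbf 1$, with $n=40$. All trajectories enter a bounded absorbing ball, and the theorem applies to each of them there. The equilibrium $8\cdot\mathbf 1$ has growth rates $8(1-\cos(2\pi j/40))-1$, of which $33$ are positive. The three members track it because curvature moves their one surviving direction by one site per cycle, so that the correction sweeps around the ring.

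### 4.3. Scope

The results concern the filter as defined in [1], with its exact pseudoinverse and in exact arithmetic. The implementation in [1] imposes an eigenvalue floor, which alters the dynamics once the retained variance reaches it. The tracking theorems are local and require full observation.

Assumption 3 excludes exact algebraic relations among derivatives, such as the constant Jacobian determinant of the Lorenz–96 flow. For that model under Assumption 1, Section 3.1 applies directly, whereas Theorems 3.3 and 4.2 are established only for arbitrarily small generic perturbations. Assumption 1 holds for any fully observed flow. We have not verified it for the half-observed configuration of [1].

## 5. Conclusions

Nonlinearity restores the rank that QPCA-EnDCF removes, but it cannot maintain the amplitude of a narrow ensemble. For generic models and small ensembles with $\kappa=1$, the spread is squared every $N-2$ cycles. Because the gain depends on the shape of the ensemble and not on its size, the restored directions can still control the error. The filter can therefore be accurate after its uncertainty estimate has collapsed, even with far fewer members than unstable directions.

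We have not determined the exact law for $\kappa\ge2$ or $N>n+1$, or whether a broad ensemble such as that of [1] must eventually enter the basin of collapse.

## Appendix A. One-Cycle Estimates and the Collapse Bound

The letters $c,C$ denote positive constants that depend only on $f,g,\mathcal K,N,\kappa,\lambda$ and may change between occurrences. Let $\mathcal F_w$ be the $\sigma$-algebra generated by $\eta_1,\dots,\eta_w$. The matrices $F_w,Z_w,G_w,A_w$ are $\mathcal F_{w-1}$-measurable.

**Lemma A.1 (One-cycle estimates).** *Under Assumption 1, there is $\varepsilon_*\in(0,1]$ such that the following statements hold whenever $w\le\tau$ and $s:=\|A_{w-1}\|\le\varepsilon_*$.*

1. *For all $i$, $s_i(A_w)\le C\bigl(s_{i+\kappa}(A_{w-1})+s^2\bigr)$.*
2. *If $s>0$, then $Z_w\ne0$, and $k_w:=G_wv_{w,1}=F_wq_{w,1}/\|Z_w\|$ satisfies $c\le|k_w|\le C$.*
3. *If $s>0$ and $\kappa=1$, then $A_w=T_wA_{w-1}+O(s^2)$, where*
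$$T_w:=\lambda Df(\bar x_{w-1})-k_wv_{w,1}^\top Dg(\bar x_{w-1}),\qquad\|T_w\|\le C .$$

*Proof.* Taylor expansion at $\bar x_{w-1}$ gives
$$F_w=\lambda Df\,A_{w-1}+O(s^2),\qquad Z_w=Dg\,A_{w-1}+O(s^2).\tag{5}$$
Hence $A_w=\lambda Df\,(Dg)^\dagger Z_w(I-P_w)+O(s^2)$. Since $s_i(Z_w(I-P_w))=s_{i+\kappa}(Z_w)$, Weyl's inequality proves the first statement.

Both derivatives are bounded above and below on $\mathcal K$. For small $s$, (5) therefore gives successively $cs\le\|Z_w\|\le Cs$, $|A_{w-1}q_{w,1}|\ge cs$, and $cs\le|F_wq_{w,1}|\le Cs$. This proves the second statement. The third follows from (5) and $A_w=F_w-k_wv_{w,1}^\top Z_w$. ∎

*Proof of Theorem 3.1.* Lemma A.1 gives $\|A_{w+1}\|\le C_1\|A_w\|$ with $C_1\ge1$. Suppose that $C_1^\nu\|A_w\|\le\varepsilon_*$ and $\operatorname{rank}A_w\le\nu\kappa$. Applying the first statement of the lemma $\nu$ times yields
$$\|A_{w+\nu}\|\le Cs_{1+\nu\kappa}(A_w)+C_2\|A_w\|^2=C_2\|A_w\|^2 .$$
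If also $C_2\|A_w\|\le1/4$, iteration gives $C_2\|A_{w+j\nu}\|\le4^{-2^j}$, provided that the rank condition persists. Intermediate cycles cost at most a factor $C_1^\nu$.

The rank condition always holds for $\nu=\lceil\min(n,N-1)/\kappa\rceil$. For $\kappa=1$, every analysis of a small ensemble has rank at most $N-2$, by the second statement of the lemma. We may then take $\nu=N-2$ and start one cycle later, at the cost of replacing the base $4$ by $2$. ∎

*Proof of Corollary 3.2.* Put $\sigma_*=\varepsilon_0/\sqrt{n(N-1)}$. If $\sigma_w<\sigma_*$ for some $w$, then Theorem 3.1 applies. If the anomalies ever vanish, they remain zero.

On the event $\{w\le\tau,\ 0<\|A_{w-1}\|\le\varepsilon_*\}$, the unit vector $a=k_w/|k_w|$ satisfies $|G_w^\top a|\ge c$. By (1), $a^\top e_w$ then has conditional density at most $C\Lambda$ given $\mathcal F_{w-1}$. The probability that this event occurs together with $|e_w|\le w^{-2}$ is at most $C\Lambda w^{-2}$. By the Borel–Cantelli lemma, a collapsing run with nonzero anomalies almost surely has $|e_w|>w^{-2}$ for all large $w$. Hence $\gamma_w\to0$. ∎

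## Appendix B. Nondegeneracy of the Model Derivatives

For a polynomial $\pi$ on linear maps, put $\|\pi\|=\sup_{\|\mathsf j\|\le1}|\pi(\mathsf j)|$. All polynomials in $\mathsf j$ below have degree at most $6N^3$. By equivalence of norms, they are $C\|\pi\|$-Lipschitz on any fixed bounded set.

**Lemma B.1 (Small values along a line).** *Under Assumption 3, there is an integer $k\ge1$ such that, for $\phi\in\{f,g\}$, every $x\in\mathbb R^n$, every unit vector $u$, every $\pi\neq0$, and every $\delta>0$,*
$$\operatorname{Leb}\bigl\{t:\ x+tu\in\mathcal K,\ |\pi(\mathsf j_\phi(x+tu))|\le\delta\|\pi\|\bigr\}\le C\delta^{1/k}.$$

*Proof.* The triples $(x,u,\pi)$ with $x\in\mathcal K$ and $|u|=\|\pi\|=1$ form a compact set. Assumption 3 therefore gives $k$ and $c$ such that
$$\max_{0\le i\le k}\Bigl|\partial_t^i\,\pi(\mathsf j_\phi(x+tu))\big|_{t=0}\Bigr|\ge c\tag{6}$$
for all such triples. The derivatives up to order $k+1$ are uniformly bounded. Each chord of $\mathcal K$ thus splits into boundedly many intervals, on each of which one derivative of order $i\le k$ has modulus at least $c/2$.

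We use the one-dimensional sublevel estimate [18]: if $i\ge1$ and $|\psi^{(i)}|\ge a$ on an interval, then $\{|\psi|\le\delta\}$ has measure at most $C_i(\delta/a)^{1/i}$ there. Intervals with $i=0$ contribute nothing when $\delta<c/2$. Summing proves the claim for small $\delta$, and enlarging $C$ covers the remaining values. ∎

*Proof of Proposition 2.1.* Condition (6), with a smaller constant, persists under small perturbations. This proves openness.

For density, approximate the model by a polynomial map $\mathcal P$ satisfying Assumption 1. Choose a ball $\mathcal K'$ whose interior contains $\mathcal P^l(\mathcal K)$ for $0\le l\le L$. Call the value and first two derivatives of a map its *full jet*. Let $\phi_1,\dots,\phi_R$ be a basis of the polynomial maps $\mathbb R^n\to\mathbb R^n$ of degree at most two, with $\phi_1$ constant. Their full jets form a basis at every point.

Choose rationally independent numbers $\theta_1>\dots>\theta_R>0$ so small that the full jets of $e^{\theta_i|y|^2}\phi_i(y)$ still form a basis at every $y\in\mathcal K'$. Set
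$$\mathcal M'(y)=\mathcal P(y)+\delta\sum_ie^{\theta_i|y|^2}\phi_i(y).$$
For small $\delta>0$, Assumption 1 persists, and the first $L$ iterates of $\mathcal K$ remain in $\mathcal K'$.

Fix $x\in\mathcal K$ and a unit vector $u$. For $0\le l<L$, put
$$y_l(t)=(\mathcal M')^l(x+tu),\qquad E_{il}(t)=e^{\theta_i|y_l(t)|^2}.$$
The term with $\theta_1$ dominates $\mathcal M'$ at infinity, so $\log t\ll|y_0|^2\ll|y_1|^2\ll\cdots$ as $t\to\infty$. By rational independence, the ratio of two distinct monomials in $t$ and the $E_{il}(t)$ tends to zero or infinity. These functions are therefore algebraically independent.

By the chain rule, the full jets of $\mathcal M',\dots,(\mathcal M')^L$ at $x+tu$ equal $\Psi(t,E(t))$ for a polynomial map $\Psi$. At $(0,E(0))$, the derivative of $\Psi$ with respect to $E$ is block triangular. Its diagonal blocks are invertible, because $(E_{il})_i$ varies the full jet of $\mathcal M'$ at $y_l$ freely and the preceding iterate has an invertible derivative. The image of $\Psi$ thus has nonempty interior.

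Since $H$ is onto, each of $\mathsf j_f$ and $\mathsf j_g$ is a surjective linear function of these full jets. Suppose that $\pi(\mathsf j_\phi(x+tu))$ vanishes to infinite order at zero. It then vanishes identically, by analyticity. Algebraic independence makes the corresponding polynomial in $(t,E)$ zero. Hence $\pi$ vanishes on an open set, and $\pi=0$. ∎

## Appendix C. Rank Regeneration and the Exact Collapse Law

Throughout this appendix, $\kappa=1$, $p=N-1$, and $r=N-2$, so that $2\le p\le n\le d$.

### C.1. Third Moments of the Ensemble

For an orthonormal basis $q_1,\dots,q_p$ of $\mathcal V$, define
$$\Theta=\prod_{i\ne j}\langle q_i^2,q_j\rangle^2,$$
where $q_i^2$ is the entrywise square. Each factor is at most one, and $\Theta$ is invariant under permutations and sign changes of the basis. Write $\Theta_w$ for its value on the right singular basis of $Z_w$.

**Lemma C.1 (A polynomial for the third moments).** *There is a polynomial $\mathcal R$ of degree $3p(p-1)^2$ on the symmetric operators on $\mathcal V$ such that*
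$$|\mathcal R(S)|=\Theta\,\prod_{i<j}(\mu_i-\mu_j)^{6(p-1)}\tag{7}$$
*whenever $S$ has orthonormal eigenpairs $(\mu_i,q_i)$. Moreover, $\Theta>0$ for some basis.*

*Proof.* Put $M_i=\prod_{l\ne i}(S-\mu_l)$ on $\mathcal V$, and extend it by zero to an $N\times N$ matrix. Then $M_i=\omega_iq_iq_i^\top$, where $\omega_i=\prod_{l\ne i}(\mu_i-\mu_l)$. Define
$$\mathcal R=\prod_{i\ne j}\ \sum_{a,b}(M_i)_{ab}^2(M_j)_{ab}=\prod_{i\ne j}\omega_i^2\omega_j\langle q_i^2,q_j\rangle^2 .$$
The second expression gives (7). The first is a polynomial in $(S,\mu)$ that is symmetric in $\mu$. It is therefore a polynomial in $S$ and the coefficients of its characteristic polynomial, and hence in $S$ alone. The degree follows from homogeneity.

If $q_i$ takes at least three values, then $q_i^2\notin\operatorname{span}(\mathbf 1,q_i)$, and $q_j$ can be chosen with $\langle q_i^2,q_j\rangle\ne0$. Each factor of $\Theta$ is thus a nonzero analytic function on the connected manifold of positively oriented orthonormal bases. So is their product. ∎

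### C.2. Regeneration over One Cycle

For linear maps on $\mathcal V$, write $Y\sim_KY'$ if $K^{-1}|Y'y|\le|Yy|\le K|Y'y|$ for all $y$. Their ordered singular values then agree up to the factor $K$. Define $B_w:\mathcal V\to\mathcal Y$ by
$$B_wy=\bigl(A_{w-1}y,\ A_{w-1}\operatorname{diag}(y)A_{w-1}^\top\bigr).$$
Since the entries of $y$ sum to zero, Taylor expansion gives
$$\lambda^{-1}F_w=\mathsf j_f(\bar x_{w-1})B_w+O(\|A_{w-1}\|^3),\qquad Z_w=\mathsf j_g(\bar x_{w-1})B_w+O(\|A_{w-1}\|^3).\tag{8}$$
For $K\ge2$, call cycle $w$ *$K$-regular* if $w\le\tau$, $0<\|A_{w-1}\|\le\varepsilon_*$, and
$$F_w\sim_KB_w,\qquad Z_w\sim_KB_w,\qquad\|A_{w-1}\|^3\le s_p(B_w).$$

**Lemma C.2 (Regeneration of the deleted direction).** *Let cycle $w$ be $K$-regular. Write $q_i=q_{w,i}$, $s_i=s_i(Z_w)$, and $Z'=Z_w(I-q_1q_1^\top)$. Then $A_w\sim_{K^2}Z'$ and*
$$B_{w+1}\sim_{K^C}\widehat Z:=\varrho\,q_1q_1^\top+\sum_{i\ge2}s_iq_iq_i^\top$$
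*for a number $\varrho$ with $\Theta_ws_2^2\le\varrho\le s_2^2$.*

*Proof.* The first assertion follows from $F_w\sim_{K^2}Z_w$ and (1).

Put $\varrho=|Z'\operatorname{diag}(q_1)Z'^\top|$. This is at most $\|Z'\|^2=s_2^2$. Evaluating the matrix as a quadratic form at $v_{w,2}$ gives
$$\varrho\ge s_2^2|\langle q_2^2,q_1\rangle|\ge\Theta_ws_2^2 .$$

Write $W(y)=A_w\operatorname{diag}(y)A_w^\top$. Each of $A_w$ and $Z'$ is obtained from the other by left multiplication with a matrix of norm at most $K^2$. Hence
$$K^{-4}\varrho\le|W(q_1)|\le K^4\varrho .$$
For $y'\in\mathcal V$ orthogonal to $q_1$, the third statement of Lemma A.1 and regularity give
$$|W(y')|\le C|B_wy'|+C\|A_{w-1}\|^3|y'|\le C|B_wy'|\le CK|F_wy'|=CK|A_wy'| .$$
For $y=y'+tq_1$, we have $B_{w+1}y=(A_wy',\,W(y')+tW(q_1))$. By the triangle inequality in both directions, its norm is within a factor $CK$ of $|A_wy'|+|t|\,|W(q_1)|$. The latter is within a factor $CK^4$ of $|\widehat Zy|$. Since $K\ge2$, the constants can be absorbed into a power of $K$. ∎

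The next lemma is the main step. Its regularity constant does not depend on the preceding one, and its bound on $\Theta_{w+1}$ is linear in $\Theta_w$. These two facts prevent losses from compounding at a doubly exponential rate.

**Lemma C.3 (Propagation of regularity).** *There are $c,C>0$ with the following property. Let $0<\delta\le1/2$, and suppose that cycle $w$ is $K$-regular, that $\Theta_w>0$, and that*
$$\|A_w\|\le\varepsilon_*,\qquad\|A_w\|^3\le c\,\delta\,s_p(B_{w+1}).\tag{9}$$
*Given $\mathcal F_{w-1}$, with probability at least $1-C\Lambda\delta^{1/k}$, either $\tau=w$, or cycle $w+1$ is $(C/\delta)$-regular and*
$$\Theta_{w+1}\ge\delta K^{-C}\,\Theta_w .$$

*Proof.* The map $B=B_{w+1}$ is $\mathcal F_{w-1}$-measurable, and it is injective by Lemma C.2. Consider the polynomials
$$\pi_f(\mathsf j)=\det(B^\top\mathsf j^\top\mathsf jB),\qquad\pi_g(\mathsf j)=\det(B^\top\mathsf j^\top\mathsf jB),\qquad\pi_\Theta(\mathsf j)=\mathcal R(B^\top\mathsf j^\top\mathsf jB).$$
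The first is defined on maps $\mathcal Y\to\mathbb R^n$, and the other two on maps $\mathcal Y\to\mathbb R^d$. Their degrees are at most $6N^3$. Since $p\le n\le d$, we have $\|\pi_f\|=\|\pi_g\|=\det(B^\top B)$.

To bound $\|\pi_\Theta\|$ from below, let $B\sim_{K'}\widehat Z$ with $K'=K^C$, and put $\hat s_i=s_i(\widehat Z)$. Choose $Y:\mathcal V\to\mathbb R^d$ with singular values $2^{-i}\hat s_i/K'$ and right singular vectors given by the $q_{w,j}$, ordered as for $\widehat Z$. Then $|Yy|\le|By|$, so $Y=\mathsf j_0B$ with $\|\mathsf j_0\|\le1$. The eigenvalues of $Y^\top Y$ satisfy $\mu_i-\mu_j\ge c\hat s_i^2/K'^2$ for $i<j$. By (7),
$$\|\pi_\Theta\|\ge K^{-C}\Theta_w\prod_{i<j}\hat s_i^{\,12(p-1)}.\tag{10}$$

Given $\mathcal F_{w-1}$, the mean $\bar x_w$ is a fixed point plus $k_w\,v_{w,1}^\top\eta_w$. It lies on a fixed line, with density at most $C\Lambda$ by Lemma A.1. Apply Lemma B.1 to the three polynomials. Outside an event of probability $C\Lambda\delta^{1/k}$, either $\bar x_w\notin\mathcal K$, or each polynomial has modulus at least $\delta\|\pi\|$ at the corresponding map $\mathsf j_f(\bar x_w)$ or $\mathsf j_g(\bar x_w)$. Assume the latter.

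By (8), we can write $F_{w+1}=\lambda\mathsf j_f'B$ and $Z_{w+1}=\mathsf j_g'B$, where
$$\|\mathsf j'_\phi-\mathsf j_\phi(\bar x_w)\|\le C\|A_w\|^3/s_p(B).$$
If the constant in (9) is small enough, the three lower bounds hold at the primed maps with $\delta/2$ in place of $\delta$. On the range of $B$, the singular values of each primed map are at most $C$ and have product at least $(\delta/2)^{1/2}$. They are therefore all at least $c\delta$. Together with (9), this proves that cycle $w+1$ is $(C/\delta)$-regular.

Finally, the eigenvalues of $Z_{w+1}^\top Z_{w+1}$ satisfy $0\le\mu_i-\mu_j\le CK'^2\hat s_i^2$ for $i<j$. Thus (7) gives
$$\tfrac\delta2\|\pi_\Theta\|\le|\pi_\Theta(\mathsf j_g')|\le K^C\Theta_{w+1}\prod_{i<j}\hat s_i^{\,12(p-1)} .$$
Comparison with (10) completes the proof. ∎

### C.3. Proof of Theorem 3.3

Constants $C_\beta$ may depend on $\beta,A,\bar x_0,\Lambda$, but not on $w$ or $\varepsilon$.

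*Initialization.* Exclude those $A$ for which the operator $S=A^\top Dg(\bar x_0)^\top Dg(\bar x_0)A$ on $\mathcal V$ satisfies $\det(S)\mathcal R(S)=0$. Every positive definite operator on $\mathcal V$ has this form, so Lemma C.1 shows that the excluded algebraic set is proper.

For any other $A$, (5) gives $Z_1/\varepsilon\to Dg(\bar x_0)A$, and this limit has distinct positive singular values. For small $\varepsilon$, cycle $1$ is therefore $C_\beta$-regular, $\Theta_1\ge1/C_\beta$, and every singular value of $Z_1$ is within a factor $C_\beta$ of $\varepsilon$.

*Bounds along successful cycles.* Put $\delta_w=e^{-Mw}$, with $M\ge1$ so large that the failure probabilities in Lemma C.3 sum to at most $\beta$. We apply that lemma successively with $\delta=\delta_w$, stopping at $\tau$. Suppose that the applications at cycles $1,\dots,w-1$ have succeeded. Then cycle $w$ is $K_w$-regular, and
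$$\log K_w\le C_\beta w,\qquad\log(1/\Theta_w)\le C_\beta w^2 .\tag{11}$$

Let $\ell_w=(-\log s_i(Z_w))_{i=1}^p$. Let $\mathcal T(\ell)$ be the increasing rearrangement of $(\ell_2,\dots,\ell_p,2\ell_2)$. Lemma C.2, regularity, and (11) give
$$\|\ell_{j+1}-\mathcal T(\ell_j)\|_\infty\le C_\beta j^2\qquad(j<w).$$
The map $\mathcal T$ is order preserving and positively homogeneous. Since $\alpha_{j+r}=2\alpha_j$ for $j\ge1$, the vectors $a_j=(\alpha_{j-1},\dots,\alpha_{j+r-1})$ satisfy $a_1=(1,\dots,1)$ and $\mathcal T(a_j)=a_{j+1}$. Every entry of $a_{j+1}$ is at least $\alpha_j$.

Define $c_1=C_\beta$ and $c_{j+1}=c_j+C_\beta j^2/\alpha_j$. This sequence is bounded because $\alpha_j$ grows exponentially. Provided that $\log(1/\varepsilon)>\sup_jc_j$, induction yields the componentwise bounds
$$\bigl(\log(1/\varepsilon)-c_w\bigr)a_w\le\ell_w\le\bigl(\log(1/\varepsilon)+c_w\bigr)a_w .\tag{12}$$
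By Lemma C.2, $s_i(A_w)$ is within a factor $K_w^2$ of $s_{i+1}(Z_w)$. Since $w^2\le C\alpha_w$, (11) and (12) imply (2) at cycle $w$.

*Closing the induction.* It remains to check (9) at cycle $w$. Lemma C.2, (11), and (12) give
$$s_p(B_{w+1})\ge K_w^{-C}\min\bigl\{s_p(Z_w),\,\Theta_ws_2(Z_w)^2\bigr\}\ge(\varepsilon/C_\beta)^{2\alpha_w}.$$
Together with $\|A_w\|\le(C_\beta\varepsilon)^{\alpha_w}$, this shows that
$$\|A_w\|^3/s_p(B_{w+1})\le(C_\beta\varepsilon)^{\alpha_w}.$$
For $\varepsilon$ below a threshold independent of $w$, the right side is at most $ce^{-Mw}$, and $\|A_w\|\le\varepsilon_*$. Lemma C.3 therefore applies at cycle $w$. A union bound over the first unsuccessful application completes the proof. ∎

## Appendix D. Error Bounds for the Analysis Mean

We work in the setting of Section 4, where $Z_w=HF_w$. Then $v_{w,1}^\top Hk_w=1$, so
$$\Pi_w=I-k_wv_{w,1}^\top H$$
is a projector of rank $n-1$. Moreover, $A_w=\Pi_wF_w$ and $T_w=\Pi_wDf(\bar x_{w-1})$.

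**Lemma D.1 (A tracking criterion).** *For each integer $b\ge1$, there are $\rho,C_0>0$ such that a run tracks with constants $(\rho,C_0)$ if the following conditions hold for indices up to $\tau$:*

1. *$0<\|A_w\|\le\varepsilon_*$ and $\sum_{w\ge1}2^w\|A_{w-1}\|^2\le\|A_0\|\le\rho$.*
2. *Every product of $b$ consecutive matrices $T_w$ has norm at most $4^{-b}$.*

*Proof.* Put $\xi_w=|\eta_w|+\|A_{w-1}\|^2$. For $w\le\tau$, (1) and Taylor expansion give
$$e_w=\Pi_w(\bar f_w-x_w^\dagger)+k_wv_{w,1}^\top\eta_w=T_we_{w-1}+O(|e_{w-1}|^2+\xi_w).$$
The second condition implies $\|T_w\cdots T_{j+1}\|\le(4C)^b4^{j-w}$. Hence, for some $C_1\ge1$,
$$|e_w|\le C_1\Bigl(D_w+\sum_{j=1}^w4^{j-w}|e_{j-1}|^2\Bigr),\qquad D_w:=2^{-w}|e_0|+\sum_{j=1}^w2^{j-w}\xi_j .$$
Under the hypothesis of Definition 4.1, $D_j\le4\rho$ for $j\le w$. Also $D_{j-1}\le2^{w-j+1}D_w$.

Put $C_0=2C_1$, and suppose inductively that $|e_j|\le C_0D_j$ for $j<w$. The sum involving $|e_{j-1}|^2$ is then at most $16C_0^2\rho D_w$. For $\rho\le1/(16C_0^2)$, we obtain $|e_w|\le C_0D_w\le1$. Thus $\bar x_w\in\mathcal K$, and the induction continues. The first condition turns this bound into (3). ∎

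*Proof of Theorem 4.2.* Here $r=N-2=n-1$. By (2), $A_w$ has rank $n-1$, so
$$\operatorname{range}A_w=\operatorname{range}\Pi_w\supseteq\operatorname{range}T_w .$$
Let $w\equiv1\pmod r$ with $w+r\le\tau$. Then $\alpha_w=\dots=\alpha_{w+r-1}$ and $\alpha_{w+r}=2\alpha_w$. Iterating the third statement of Lemma A.1 and using (2), we find
$$\|T_{w+r}\cdots T_{w+1}A_w\|\le\|A_{w+r}\|+C\|A_w\|^2\le(C_\beta\varepsilon)^{2\alpha_w}.$$
The lower bound in (2) gives $\|A_w^\dagger\|\le(C_\beta/\varepsilon)^{\alpha_w}$. Since $T_w=A_wA_w^\dagger T_w$, it follows that
$$\|T_{w+r}\cdots T_w\|\le(C_\beta\varepsilon)^{\alpha_w}.$$
Any $2r$ consecutive indices contain such a block. For small $\varepsilon$, the second condition of Lemma D.1 therefore holds with $b=2r$. The first also holds, because its series is $O(\varepsilon^2)$ by (2). ∎

*Proof of Theorem 4.3.* All constants in this proof are uniform for small $h$. On $\mathcal K$ and for unit vectors $u$, the flow satisfies
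$$Df=I+O(h),\qquad\tfrac12D^2f[u,u]=hQ(u)+O(h^2).$$
By Lemma C.1, there is a neighborhood $\mathcal U$ of an orthonormal basis of the plane $\mathcal V$ on which $\Theta\ge c$. We identify bases that differ by order or signs.

*One cycle.* Suppose that $A_w=s\,uy^\top$ with $0<s\le h^2$, where $(y,y')\in\mathcal U$ and $u$ is a unit vector with $|Q(u)|\ge1/2$. Put $\theta=\langle y^2,y'\rangle$, so that $|\theta|\ge c$. Taylor expansion gives
$$f_1:=F_{w+1}y=s\,Df\,u+O(s^2),\qquad f_2:=F_{w+1}y'=\tfrac12\theta s^2D^2f[u,u]+O(s^3).$$
The right singular basis of $Z_{w+1}=F_{w+1}$ is obtained by rotating $(y,y')$ through a small angle $\vartheta$ with
$$\tan2\vartheta=\frac{2f_1^\top f_2}{|f_1|^2-|f_2|^2}.$$
Thus $\vartheta=f_1^\top f_2/|f_1|^2+O(s^3)=O(s)$. We have $A_{w+1}=(F_{w+1}q_2)q_2^\top$, where $q_2=y'\cos\vartheta-y\sin\vartheta$. Since $u^\top Q(u)=0$,
$$F_{w+1}q_2=f_2-\frac{f_1^\top f_2}{|f_1|^2}f_1+O(s^4)=\theta hs^2\bigl(Q(u)+O(h)\bigr).$$
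Consequently $A_{w+1}=s_+u_+q_2^\top$, with
$$0<s_+\le Cs^2,\qquad u_+=\pm Q(u)/|Q(u)|+O(h).\tag{13}$$
The leading left singular vector is $\pm u+O(h)$, so $T_{w+1}=I-uu^\top+O(h)$.

*The sweep is attracting.* Let $\mathbf b_i$ be the coordinate vectors, and define the shift by $\mathcal S\mathbf b_i=\mathbf b_{i+1}$. The map $Q$ is even and commutes with $\mathcal S$. For $\delta\perp\mathbf b_0$,
$$-Q(\mathbf b_0+\delta)=\mathbf b_1-\delta_1\mathbf b_0-\delta_{-1}\mathbf b_{-1}+O(|\delta|^2).$$
The map $\psi(u)=-\mathcal S^{-1}Q(u)/|Q(u)|$ on the sphere therefore fixes $\mathbf b_0$. Its derivative sends $\mathbf b_1$ to $-\mathbf b_{-1}$, sends $\mathbf b_{-1}$ to $-\mathbf b_{-2}$, and annihilates the other tangent coordinate vectors. For $n\ge4$, this derivative is nilpotent. Hence $\psi$ contracts by a factor $1/2$ near $\mathbf b_0$, in a suitable norm on a local chart.

*Iteration.* Start from $A_0=s_0\mathbf b_0y^\top$, with $s_0$ sufficiently small and $(y,y')$ in the interior of $\mathcal U$. Write $A_w=s_wu_wy_w^\top$. By (13) and the contraction, the following properties persist by induction up to $\tau$:

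- The amplitudes satisfy $0<s_{w+1}\le Cs_w^2$.
- The bases rotate by a total angle $O(s_0)$ and remain in $\mathcal U$.
- For a suitable sign, $\pm\mathcal S^{-w}u_w$ stays within $C_3h$ of $\mathbf b_0$.

With $C_3$ large enough, the conditions needed to continue from $w=1$ hold strictly. The leading singular value of $F_1$ is simple, so $A_1$ depends continuously on $A_0$, uniformly for $\bar x_0\in\mathcal K$. It has rank one for all nearby $A_0$. The induction from $w=1$ therefore applies to an open neighborhood of the chosen $A_0$.

For these initial anomalies,
$$T_{w+1}=I-\mathbf b_w\mathbf b_w^\top+O(h).$$
The product of $n$ consecutive matrices $I-\mathbf b_w\mathbf b_w^\top$ is zero, so every product of $n+1$ consecutive matrices $T_w$ is $O(h)$. Choose $h_0$ to make this norm at most $4^{-(n+1)}$. Then choose $s_0$ and the neighborhood small enough for the first condition of Lemma D.1. That lemma completes the proof. ∎
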